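# A Location Family in Disguise: The Rigidity of Mixture Dominance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mixture dominance is the standard assumption under which the performative risk is convex. It is usually read as a nonparametric shape constraint, with location families as a small special case that admits faster algorithms. We ask which distribution maps actually satisfy it. Consider a map on $\mathbb R^d$ that is mixture dominant for all convex losses, or just for the absolute loss of linear regression, and whose noise grows sublinearly. We prove that it must be a location family, unless its mean response has rank exactly one. This rigidity is stable, with a sharp square-root error on bounded domains. On arbitrarily small domains, constant covariance already forces all moments to be polynomials in the model, again except in rank one. As a consequence, for smooth, strongly convex problems with bounded noise, the performative optimum can be found at rate $1/n$ whenever the rank differs from one. In rank one, no algorithm improves on $1/\sqrt n$.

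## 1 Introduction

A lender who publishes a scoring rule changes the applications it will receive. Performative prediction [13] describes such feedback through a *distribution map*: deploying a model $\theta$ produces data $z_\theta\sim\mathcal D(\theta)$. The learner would like to find a minimizer $\theta_{\rm PO}$ of the *performative risk*
$$\mathrm{PR}(\theta)=\mathbb E\,\ell(z_\theta;\theta).$$

Miller, Perdomo and Zrnic [12] gave two routes to this goal. The first is general. They introduced *mixture dominance*, which asks that
$$\theta\mapsto \mathbb E\,\ell(z_\theta;\theta_0)\quad\text{be convex for every model }\theta_0. \tag{MD}$$
When performative effects are moderate, this makes the performative risk convex, and derivative-free methods reach error about $n^{-1/2}$ from $n$ samples. The second route is specific to *location families*, $z_\theta\overset d=z_0+\mu\theta$. Here a two-stage algorithm estimates $\mu$, optimizes offline, and reaches error of order $1/n$.

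This looks like a familiar choice between a weak assumption with a slow rate and a strong assumption with a fast one. But how much weaker is the first assumption? In a location family, the shape of the data distribution cannot react to the model at all, while a convexity inequality seems to leave it plenty of room. We show that there is often no room.

### 1.1 Our Contributions

If (MD) holds for all convex losses, then the mean of the data is affine, $\mathbb E z_\theta=\mu_0+\mu\theta$. We call $\operatorname{rank}\mu$ the *response rank* and the centered data the *noise*. Our main result is a converse to the fact that location families are mixture dominant.

**Theorem 1.1 (Informal).** *A mixture dominant map on $\mathbb R^d$ with sublinear noise is a location family, unless its response rank is exactly one.*

We assume no density, smoothness or parametric form. It suffices that (MD) hold for the absolute loss. For the logistic or hinge loss, the conclusion applies to the features. Neither the exception for rank one nor the growth condition can be removed.

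The theorem is also robust. In rank at least two, the amount by which a map violates mixture dominance equals, up to a factor of two, the amount by which its noise changes shape. On a ball of radius $R$ there is an additional error of order $R^{-1/2}$, which we show is sharp. Even on arbitrarily small domains, a mixture dominant map with constant covariance and rank different from one has polynomial moments.

These structural results determine when fast optimization is possible.

**Theorem 1.2 (Informal).** *For smooth, strongly convex problems with mixture dominance and bounded noise, a two-stage algorithm has excess risk $O(d/n)$ whenever the response rank differs from one. In rank one, every algorithm has worst-case excess risk $\Omega(1/\sqrt n)$.*

Under mixture dominance, a population that responds in two directions is therefore easier to optimize against than one that responds in a single direction.

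### 1.2 Related Work

Mixture dominance remains a standard route to convexity in performative prediction; see the survey [4] and, recently, [10]. The guarantees we know of that use only this assumption go through derivative-free optimization. Other methods posit a model of the response [1, 5, 11, 12], or use sensitivity alone and pay exponentially in the dimension in the worst case [6]. We derive a model of the response from mixture dominance itself.

In the theory of stochastic orders, the condition is a form of stochastic convexity [14]. Its restriction to one-dimensional projections corresponds to the lift zonoid order [9]. Jourdain and Pagès [8] and Guéant [3] study the underlying comparison for Gaussians and their mixtures.

The closest earlier work concerns preservation of convexity by diffusions. Janson and Tysk [7] discovered that this property is typical in one dimension and rare in higher dimensions, where bounded diffusion coefficients must be constant in space. Ekström and Tysk [2] prove a related rigidity theorem for jump-diffusions with finitely many jump sizes. The contrast between one and several dimensions is due to this line of work. Its arguments use a continuous-time evolution and a local condition on the generator. A distribution map is a single, arbitrary Markov kernel, possibly between spaces of different dimensions, and has no generator.

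We borrow three further ideas. The path in our main proof is the commutator, or "parallel parking," maneuver of sub-Riemannian geometry. Our result on moments parallels the classical fact that Killing tensors of Euclidean space are polynomial. Our statistical lower bound uses the testing method familiar from derivative-free optimization [15].

### 1.3 Additional Preliminaries

Throughout, $\Theta\subseteq\mathbb R^d$ is convex with nonempty interior, and each $\mathcal D(\theta)$ is a distribution on $\mathbb R^m$ with a finite mean. Norms are Euclidean or operator norms, and $B_R=\{\theta:\|\theta\|\le R\}$. The map is *$\epsilon$-sensitive* if $W_1(\mathcal D(\theta),\mathcal D(\theta'))\le\epsilon\|\theta-\theta'\|$ for all $\theta,\theta'$.

We call $\mathcal D$ *dominant* if $\theta\mapsto\mathbb E g(z_\theta)$ is convex for every convex $g$. This is the convex-order condition of [12, Appendix A]. We call it *ridge dominant* if the same holds for the functions $g(z)=|w^\top z-k|$, with $w\in\mathbb R^m$ and $k\in\mathbb R$. This weaker property is all that our rigidity theorems use.

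Given an affine *trend* $\mu_0+\mu\theta$, let $\xi_\theta=z_\theta-\mu_0-\mu\theta$. A ridge dominant map has an affine mean (Lemma A.1), and for such maps we always take the mean as the trend. We measure the size of the noise and its change of shape by
$$\sigma_R=\sup_{\theta\in B_R,\ \|w\|=1}\mathbb E|w^\top\xi_\theta|,\qquad
\rho(\theta,\theta')=\sup_{\|w\|=1,\ k\in\mathbb R}\Big|\mathbb E|w^\top\xi_\theta-k|-\mathbb E|w^\top\xi_{\theta'}-k|\Big|.$$
The noise is *sublinear* if $\liminf_{R\to\infty}\sigma_R/R=0$.

The distributional second derivative of $k\mapsto\mathbb E|X-k|$ is twice the law of $X$. By the Cramér–Wold theorem, $\rho(\theta,\theta')=0$ if and only if $\xi_\theta\overset d=\xi_{\theta'}$. Thus $\rho\equiv0$ says that $\mathcal D$ is a location family with matrix $\mu$.

## 2 Contrasting One and Two Response Directions

Since a bounded convex function on $\mathbb R^d$ is constant, one might expect bounded noise to be constant for trivial reasons. This is false, because the motion of the mean creates convexity that can hide changes of shape.

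**Proposition 2.1.** *Let $V$ be uniform on $[0,1)$, and for $\theta\in\mathbb R^2$ let $z_\theta=(\lfloor\theta_1+V\rfloor,\ c\,\theta_2)$. This map has bounded noise and is not a location family. It is dominant if $c=0$, and it is not ridge dominant for any $c\ne0$.*

*Proof.* The mean is $(\theta_1,c\theta_2)$. The noise is bounded by one and vanishes exactly when $\theta_1$ is an integer.

If $c=0$, then $\mathbb Eg(z_\theta)$ is the piecewise linear interpolant of $g(\cdot,0)$ at the integers, evaluated at $\theta_1$. It is convex whenever $g$ is.

If $c\neq0$, take $g(z)=|z_1-z_2|$ and $\theta=(s,s/c)$ with $s\in[0,1]$. Then $\mathbb Eg(z_\theta)=2s(1-s)$, which is strictly concave. ∎

A second response direction, however weak, lets us move the model while holding the mean of a suitable projection fixed. Along that line the noise is exposed. The next section turns this observation into a general theorem.

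## 3 Rigidity of Mixture Dominance

We first note that ridge dominance follows from (MD) for a single standard loss. Proofs for this section and the next are in the appendices.

**Proposition 3.1.** *Let $z=(x,y)$, and let $\theta=(\omega,b)$ range over $\Theta=\mathbb R^d$. If (MD) holds for the absolute loss $|y-\omega^\top x-b|$, then $\mathcal D$ is ridge dominant. If $y\in\{\pm1\}$ and (MD) holds for the logistic or hinge loss of the score $\omega^\top x+b$, then the marginal map of $x$ is ridge dominant. Both statements allow any regularizer that depends only on $\theta$.*

Our main result is the following.

**Theorem 3.2.** *Let $\mathcal D$ be ridge dominant on $\mathbb R^d$, with sublinear noise.*

*(a) If $\operatorname{rank}\mu\ne1$, then $z_\theta\overset d=z_0+\mu\theta$ for all $\theta$.*

*(b) If $\mu=va^\top\neq0$, then $\mathcal D(\theta)$ depends only on $a^\top\theta$, and the law of the component of $z_\theta$ orthogonal to $v$ does not depend on $\theta$.*

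In the language of [12], every exception has one scalar performative variable, driven by one scalar index of the model. All other variables are static. Remark B.2 shows that dominance then reduces exactly to the scalar condition, given the static variables.

**Example 3.3.** Suppose that applicants respond to a logistic classifier by changing two integer-valued features, such as their numbers of open accounts and recent inquiries. Suppose also that this response has rank two and bounded variance. A lattice-valued distribution cannot be translated continuously. Hence (MD) fails on $\mathbb R^d$, whatever the applicants' behavior.

**Example 3.4.** The growth condition is sharp. For any convex $s\ge0$, the map $\mathcal N(\mu\theta,s(\theta)^2I)$ is dominant. Indeed, for convex $g$ and standard Gaussian $Z$, the function $\mathbb Eg(x+sZ)$ is convex in $(x,s)$ and nondecreasing in $s\ge0$. Taking $s(\theta)=1+c\|\theta\|$ gives non-location maps of any rank with arbitrarily slow linear growth.

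In practice, parameter sets are bounded and assumptions hold only approximately. Define the *defect* of a map as
$$\eta=\sup\Big\{\mathbb E|w^\top z_{\alpha\theta+(1-\alpha)\theta'}-k|-\alpha\,\mathbb E|w^\top z_\theta-k|-(1-\alpha)\,\mathbb E|w^\top z_{\theta'}-k|\Big\},$$
where the supremum is over $\|w\|=1$, $k\in\mathbb R$, $\theta,\theta'\in\Theta$ and $\alpha\in[0,1]$. Ridge dominance means $\eta=0$.

**Theorem 3.5.** *Let $\mathcal D$ be any map on $\Theta\supseteq B_R$. Fix a trend with $\operatorname{rank}\mu\ge2$, and let $\kappa=s_1/s_2$ be the ratio of the two largest singular values of $\mu$. Then for all $\theta\in B_R$,*
$$\rho(0,\theta)\le 2\eta+16\,\sigma_R\sqrt{\frac{\kappa\|\theta\|}{R}}.$$
*If $\Theta=\mathbb R^d$ and the noise is sublinear, then*
$$\eta/2\ \le\ \sup_\theta\rho(0,\theta)\ \le\ 2\eta .$$

The constants do not depend on $d$ or $m$, and only two singular values matter. Convexity usually yields errors of order $1/R$, so the square root may look like an artifact of the proof. In fact it is optimal in all of its parameters.

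**Proposition 3.6.** *There is a universal $c>0$ with the following property. For all $\sigma,R,t>0$ and $\kappa\ge1$ with $\kappa t\le R$, some dominant map with $d=m=2$ has $s_1/s_2=\kappa$, $\sigma_R\le\sigma$, and*
$$\rho(0,te_2)\ge c\,\sigma\sqrt{\kappa t/R}.$$

The results so far draw their strength from distant models. Our last structural result holds on any domain. Its hypothesis covers maps with constant covariance, as well as maps whose probabilities are affine in $\theta$.

**Theorem 3.7.** *Let $\mathcal D$ be ridge dominant on $\Theta$, with all moments finite and $\operatorname{rank}\mu\ne1$. Suppose that $\theta\mapsto\operatorname{Var}(w^\top z_\theta)$ is concave for every $w$. Then for every polynomial $P$ of degree at most $k$, the function $\theta\mapsto\mathbb EP(z_\theta)$ is a polynomial of degree at most $k$ on the interior of $\Theta$.*

Bounded data are determined by their moments. So for bounded data, such a map is determined on the interior of $\Theta$ by its restriction to any small ball, for example one around a stable point. This fails in rank one: the proof of Theorem 4.3 constructs distinct dominant maps with constant variance that agree outside a short interval.

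## 4 Optimization Algorithms

We work in the strongly convex regime of [12]:

**(L)** The loss is convex in $z$ and $\gamma$-strongly convex in $\theta$. The gradient $\nabla_\theta\ell$ is $\beta$-Lipschitz in $z$, and the full gradient $\nabla\ell$ is $H$-Lipschitz in $(z,\theta)$. The map is $\epsilon$-sensitive, and $\lambda:=\gamma-2\epsilon\beta>0$.

By [12, Theorem 3.1], (L) and (MD) imply that $\mathrm{PR}$ is $\lambda$-strongly convex.

### 4.1 Two-Stage Approach

We use the algorithm of [12] with a coordinate design. Let $N=\lfloor n/(d+2)\rfloor\geq 1$.

> **Stage 1.** Collect $N$ samples at each of $0,\sqrt d\,e_1,\dots,\sqrt d\,e_d$, with averages $\bar z^0,\dots,\bar z^d$. Form the matrix with columns $(\bar z^j-\bar z^0)/\sqrt d$, and let $\hat\mu$ be its Frobenius projection onto $\{\nu:\|\nu\|\le\epsilon\}$. Collect $N$ fresh samples $Z_1,\dots,Z_N$ at $0$.
>
> **Stage 2.** Return the minimizer $\hat\theta$ of $\hat F(\theta)=\frac1N\sum_i\ell(Z_i+\hat\mu\theta;\theta)$.

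This procedure was designed for location families. By Theorem 3.2, that assumption need not be made.

**Theorem 4.1.** *Assume (L). Let $\mathcal D$ be ridge dominant on $\mathbb R^d$, with $\|\mu_0\|\le S$, $\sup_\theta\mathbb E\|\xi_\theta\|^2\le S^2$ and $\operatorname{rank}\mu\ne1$. Then*
$$\mathbb E\,\mathrm{PR}(\hat\theta)-\mathrm{PR}(\theta_{\rm PO})\le Cd/n,$$
*where $C$ depends only on $H,\lambda,\epsilon,S$ and $\|\nabla\ell(0;0)\|$.*

On a bounded domain, Theorem 3.7 gives nearly the same dependence on $n$, through polynomial interpolation.

**Theorem 4.2.** *Assume (L), with $\ell$ real analytic. Let $\mathcal D$ be dominant on $[-1,1]^d$, with data in $[-B,B]^m$, concave variances as in Theorem 3.7, and $\operatorname{rank}\mu\ne1$. For $n\ge2$, a nonadaptive algorithm achieves expected excess risk at most $C(\log n)^{4d+4}/n$, where $C$ depends only on $\ell,\lambda,B,d,m$.*

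### 4.2 A Lower Bound in Rank One

The rank condition is necessary in both theorems, even for adaptive algorithms that know the loss and see every sample.

**Theorem 4.3.** *Let $m=d$, let $\Theta$ be $\mathbb R^d$ or $[-1,1]^d$, and let*
$$\ell(z;\theta)=\tfrac12\|z-\theta\|^2+\sqrt{1+z_1^2}.$$
*For each $n$ there are two dominant maps of rank one, with constant covariance, that satisfy all other hypotheses of Theorem 4.1 or 4.2, respectively, with $\epsilon=1/3$, $S=1$ and $B=2$. Every algorithm using $n$ samples has expected excess risk at least $c/\sqrt n$ on one of them, where $c>0$ is universal.*

## 5 Discussion and Future Work

On $\mathbb R^d$, a dominant map can differ from a location family in only two ways: its noise grows at least linearly with the model, or its response is one-dimensional. When neither is plausible, assuming dominance amounts to assuming a location family. The assumption is then easy to refute, since it fails as soon as the centered data from two deployments have different laws.

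Our results do not cover (MD) for the squared loss alone, which constrains only two moments. We also leave open the classification of maps with linearly growing noise. Example 3.4 shows that this class is much larger than the location-scale families. Finally, it would be useful to know whether Theorem 3.5 has a dimension-free analogue in which both $\eta$ and $\rho$ range over all convex Lipschitz functions.

## A Background on Test Functions

Every convex function is an increasing limit of convex Lipschitz functions, and mollification approximates the latter uniformly. To verify dominance, it therefore suffices to consider smooth convex $g$ with bounded first and second derivatives. We call these *smooth tests*.

**Lemma A.1.** *If $\mathcal D$ is ridge dominant, then $\mathbb Ez_\theta$ is affine in $\theta$, and $\mathbb E\phi(w^\top z_\theta)$ is convex in $\theta$ for every convex $\phi:\mathbb R\to\mathbb R$.*

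*Proof.* As $k\to\mp\infty$, the function $|s-k|-|k|$ tends to $\pm s$, and its absolute value is at most $|s|$. By dominated convergence, both $\mathbb Ew^\top z_\theta$ and its negative are convex, so the mean is affine.

A piecewise linear convex $\phi$ is an affine function plus a nonnegative combination of functions $|s-k|$. Any convex $\phi$ is an increasing limit of such functions, and monotone convergence applies. ∎

**Proof of Proposition 3.1.** A regularizer contributes only a constant to (MD). Positive multiples of the absolute loss give every function $|w^\top z-k|$ in which $y$ has a nonzero coefficient. The remaining functions are limits of these.

For classification, put $s=\omega^\top x+b$. Add the losses at $\tau(\omega,b)$ and $-\tau(\omega,b)$, and divide by $\tau>0$. The result is
$$\tau^{-1}\log(2+2\cosh\tau s)\qquad\text{or}\qquad\tau^{-1}\big[(1-\tau s)_++(1+\tau s)_+\big].$$
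Both are within $2/\tau$ of $|s|$. Let $\tau\to\infty$. ∎

## B Deferred Proofs

### B.1 Rigidity of Mixture Dominance

Fix $k\in\mathbb R$, write $\sigma=\sigma_R$, and define
$$U(\theta,w)=\mathbb E|w^\top\xi_\theta-k|-|k|.$$
For $\theta\in B_R$, the triangle inequality gives
$$|U(\theta,w)|\le\sigma\|w\|,\qquad|U(\theta,w)-U(\theta,w')|\le\sigma\|w-w'\|.\tag{1}$$
The next lemma says that $U$ changes little when the model moves without changing the trend of $w^\top z$.

**Lemma B.1.** *If $p,q\in B_{R/2}$ and $w^\top\mu(p-q)=0$, then*
$$|U(p,w)-U(q,w)|\le\|w\|\Big(\eta+\frac{4\sigma\|p-q\|}{R}\Big).$$

*Proof.* Assume $p\neq q$. On the line through $p$ and $q$, the quantity $w^\top(\mu_0+\mu\theta)$ equals a constant $c$. There we have $U(\theta,w)=\mathbb E|w^\top z_\theta-(k+c)|-|k|$, which satisfies the convexity inequality up to $\eta\|w\|$.

Let $r\in B_R$ be the point of this line at distance $R/2$ beyond $q$. Then $q=(1-\alpha)p+\alpha r$ with $\alpha\le2\|p-q\|/R$. Using (1),
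$$U(q,w)-U(p,w)\le\alpha\big(U(r,w)-U(p,w)\big)+\eta\|w\|\le(2\alpha\sigma+\eta)\|w\|.$$
Exchanging $p$ and $q$ completes the proof. ∎

**Proof of Theorem 3.5.** Let $t=\|\theta\|>0$ and $\delta=\sqrt{\kappa t/R}$. By (1), $\rho(0,\theta)\le2\sigma$. We may therefore assume that $\delta\le1/8$ and $\eta\le\sigma$. Since $\kappa\ge1$, we then have $t\le\delta R/8$.

Fix a unit vector $w$ and let $a=\mu^\top w$. The span of the top two left singular vectors of $\mu$ contains a unit vector $v$ such that $b=\mu^\top v$ is orthogonal to $a$. We have $\|a\|\le s_1$ and $\|b\|\ge s_2$. Define a tilted projection and a detour point by
$$w'=w+\delta v,\qquad p=\frac{(a+\delta b)^\top\theta}{\delta\|b\|^2}\,b.$$
Because $a\perp b$,
$$w^\top\mu\,p=0\qquad\text{and}\qquad w'^\top\mu\,(p-\theta)=0.$$
Moreover, $\|p\|\le\kappa t/\delta+t\le\frac98\delta R$ and $\|p-\theta\|\le\frac54\delta R$. In particular, $p$ and $\theta$ lie in $B_{R/2}$.

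Now follow the path
$$(0,w)\to(p,w)\to(p,w')\to(\theta,w')\to(\theta,w).$$
Lemma B.1 controls the first and third steps, and (1) controls the other two. Thus
$$|U(0,w)-U(\theta,w)|\le\big(\eta+\tfrac92\sigma\delta\big)+\sigma\delta+(1+\delta)(\eta+5\sigma\delta)+\sigma\delta\le2\eta+16\sigma\delta.$$
Taking the supremum over $w$ and $k$ proves the first claim.

With sublinear noise, the first claim alone does not suffice, since $\sigma_R/\sqrt R$ need not vanish. We instead use the same path with $\delta\in(0,1)$ as a free parameter. For fixed $\delta$, the point $p=p_\delta$ is fixed. Letting $R\to\infty$ in Lemma B.1, along a sequence with $\sigma_R/R\to0$, bounds the first and third steps by $\eta$ and $(1+\delta)\eta$. Since $\|p_\delta\|\le2\kappa t/\delta$, we obtain
$$\rho(0,\theta)\le(2+\delta)\eta+\delta\,\sigma_{2\kappa t/\delta}+\delta\,\sigma_t .$$
Choose $\delta=2\kappa t/R$ and let $R\to\infty$ along the same sequence. This gives $\rho(0,\theta)\le2\eta$.

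Conversely, the location family $z_0+\mu\theta$ has defect zero. For unit $w$, its expectation of $|w^\top z-k|$ at $\theta$ differs from that of $\mathcal D$ by at most $\rho(0,\theta)$. Hence $\eta\le2\sup_\theta\rho(0,\theta)$. ∎

**Proof of Theorem 3.2.** Here $\eta=0$. If the rank is at least two, Theorem 3.5 gives $\rho\equiv0$.

In any rank, letting $R\to\infty$ in Lemma B.1 shows that
$$w^\top\xi_p\overset d=w^\top\xi_q\qquad\text{whenever }w^\top\mu(p-q)=0.$$
If $\mu=0$, this holds for all $w,p,q$, which completes (a). If $\mu=va^\top$, it holds for all $w$ when $a^\top p=a^\top q$, and for all $p,q$ when $w\perp v$. The Cramér–Wold theorem gives (b). ∎

**Remark B.2.** In case (b), write $z=(x,y)$ with $x$ static and $y$ scalar. Then $\mathcal D$ is dominant if and only if, for each $\theta,\theta',\alpha$, the conditional laws of $y$ given $x$ satisfy the corresponding convex-order inequality for almost every $x$.

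Sufficiency follows by integrating over $x$. For necessity, Strassen's theorem [12, Lemma A.3] couples $z\sim\mathcal D(\alpha\theta+(1-\alpha)\theta')$ and $z'\sim\alpha\mathcal D(\theta)+(1-\alpha)\mathcal D(\theta')$ so that $\mathbb E[z'\mid z]=z$. Since $x\overset d=x'$, equality holds in Jensen's inequality for the strictly convex function $\sqrt{1+\|x\|^2}$. Hence $x=x'$ almost surely, and conditioning on $x$ gives the claim.

**Proof of Proposition 3.6.** We build one map at unit scale and then stretch it.

*The map.* Let $q(z)\propto(1+\|z\|^2)^{-3}$ be a density on $\mathbb R^2$, and let $A_\pm\theta=(\theta_1,\theta_2\pm\theta_1)$. Let $\chi$ be smooth and supported in $B_1$, with $\chi(0)=1$. Let $f$ be a real Schwartz function whose Fourier transform is supported in
$$\Omega=\{\omega:|\omega_1|\le\tfrac12,\ 1\le|\omega_2|\le2\}$$
and satisfies $\hat f(0,\cdot)\not\equiv0$. For small $\tau>0$, let $\mathcal D^*(\theta)$ have density
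$$\tfrac12q(z-A_+\theta)+\tfrac12q(z-A_-\theta)+\tau\chi(\theta)f(z).$$
All moments of $f$ vanish. Also $|f|\le Cq$, and $q(z-A_\pm\theta)\ge q(z)/C$ for $\theta\in B_1$. So for small $\tau$ this is a probability density with mean $\theta$.

*Dominance.* Fix a unit vector $u$. Choose $A\in\{A_+,A_-\}$ so that $v=Au$ has $|v_2|=|u_1|+|u_2|$. Then $\|v\|\le2$, and on $\Omega$,
$$|v^\top\omega|\ge|v_2|-|v_1|/2\ge1/2.$$
Define a Schwartz function $F_v$ by $\hat F_v(\omega)=-\hat f(\omega)/(v^\top\omega)^2$, so that $\partial_v^2F_v=f$. The derivatives of $\hat F_v$ up to order six are bounded uniformly in $u$. Hence $|F_v|\le Cq$ uniformly in $u$.

For a smooth test $g$, we drop the nonnegative contribution of the other matrix and integrate by parts:
$$\partial_u^2\,\mathbb Eg(z_\theta)\ge\int\partial_v^2g(z)\Big[\tfrac12q(z-A\theta)+\tau\,\partial_u^2\chi(\theta)F_v(z)\Big]dz.$$
For a small universal $\tau$, the bracket is nonnegative. Thus $\mathcal D^*$ is dominant.

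*The noise.* There is a universal $C_0$ such that $\mathbb E|\xi_{\theta,1}|\le C_0$ and $\mathbb E|\xi_{\theta,2}|\le C_0+|\theta_1|$ for all $\theta$. The noise has density $q+\tau f$ at $\theta=0$ and density $q$ at $\theta=e_2$. The second marginals of these densities differ, because $\hat f(0,\cdot)\not\equiv0$. So for some $k$, the two expectations of $|\xi_2-k|$ differ by a universal $c_0>0$.

*Stretching.* Let $\delta=\sqrt{\kappa t/R}\le1$. Given $\theta$, draw $z^*\sim\mathcal D^*\big(\theta_1/(\delta R),\,\theta_2/t\big)$ and output $(z_1^*,\delta z_2^*)$. Linear changes of variables preserve dominance. The new response matrix is $\operatorname{diag}(1/(\delta R),\delta/t)$, whose singular values have ratio $\delta^2R/t=\kappa$. Furthermore,
$$\sigma_R\le C_0+\delta(C_0+1/\delta)\le2C_0+1,\qquad\rho(0,te_2)\ge c_0\delta.$$
Multiplying the data by $\sigma/(2C_0+1)$ completes the proof. ∎

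**Proof of Theorem 3.7.** Powers of linear forms span all polynomials, so it suffices to treat $P(z)=(w^\top z)^k$ with $k\ge1$.

*Step 1: equality in the convex order.* Let $a=\mu^\top w$ and $u\perp a$. Along a segment in direction $u$, the mean of $w^\top z_\theta$ is constant. Its second moment is then concave by assumption and convex by Lemma A.1, hence affine.

Let $X$ have the law of $w^\top z_\theta$ at an intermediate point of the segment, and let $Y$ have the corresponding mixture of the laws at the endpoints. Their means agree, so
$$\int_{\mathbb R}\big(\mathbb E|Y-s|-\mathbb E|X-s|\big)\,ds=\mathbb EY^2-\mathbb EX^2=0.$$
The integrand is continuous and nonnegative, so $X\overset d=Y$. Therefore, for each convex $\phi$ of polynomial growth, $\mathbb E\phi(w^\top z_\theta)$ is convex in $\theta$ and affine in direction $u$.

*Step 2: a differential identity.* Mollify in $\theta$, on a slightly smaller open convex domain. This preserves both properties. The Hessian $M$ of the mollified function satisfies $M\succeq0$ and $u^\top Mu=0$, so $Mu=0$.

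The function $s^k$ is a difference of convex functions of polynomial growth. Hence the mollification $f(\theta,w)$ of $\mathbb E(w^\top z_\theta)^k$ satisfies
$$\nabla_\theta^2f(\theta,w)\,u=0\qquad\text{for all }u\perp\mu^\top w.\tag{2}$$
Note that $f$ is a homogeneous polynomial of degree $k$ in $w$, with coefficients that are smooth in $\theta$.

*Step 3: divisibility.* If $\mu=0$, then (2) says that $f$ is affine in $\theta$. Otherwise the rank is at least two. Put $j=k+1$. By (2), the symmetric tensor $\nabla^j_\theta f(\theta,w)$ vanishes when any of its arguments is orthogonal to $\mu^\top w$. It is therefore a multiple of $(\mu^\top w)^{\otimes j}$. For all $u_1,u_2,w$, it follows that
$$(w^\top\mu u_2)^j\,\partial^j_{u_1}f(\theta,w)=(w^\top\mu u_1)^j\,\partial^j_{u_2}f(\theta,w).$$

Given $u_1$ with $\mu u_1\ne0$, choose $u_2$ so that $\mu u_1$ and $\mu u_2$ are linearly independent. The two linear forms in $w$ are then coprime, so $(w^\top\mu u_1)^j$ divides $\partial_{u_1}^jf(\theta,\cdot)$. That polynomial has degree at most $k<j$, so it is zero.

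Such $u_1$ are dense, which gives $\nabla_\theta^jf=0$. Thus $f$ is a polynomial of degree at most $k$ in $\theta$. This property survives in the limit as the width of the mollifier tends to zero. ∎

### B.2 Optimization Algorithms

**Proof of Theorem 4.1.** By Theorem 3.2, $\mathrm{PR}(\theta)=\mathbb E\ell(z_0+\mu\theta;\theta)$. The rest follows the analysis in [12].

Sensitivity gives $\|\mu\|\le\epsilon$. The projection therefore cannot increase the error, and $\mathbb E\|\hat\mu-\mu\|_F^2\le2S^2/N$. Both $\mathrm{PR}$ and $\hat F$ are performative risks of $\epsilon$-sensitive location families, so both are $\lambda$-strongly convex. In particular, $\|\theta_{\rm PO}\|\le\|\nabla\mathrm{PR}(0)\|/\lambda\le C$.

Let $G(z,\nu)=[\nu^\top\ \ I]\,\nabla\ell(z+\nu\theta_{\rm PO};\theta_{\rm PO})$. Then $\mathbb EG(z_0,\mu)=\nabla\mathrm{PR}(\theta_{\rm PO})=0$, the function $G(\cdot,\mu)$ is $C$-Lipschitz, and
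$$\|G(z,\hat\mu)-G(z,\mu)\|\le C(1+\|z\|)\|\hat\mu-\mu\|.$$
Since the $Z_i$ are independent of each other and of $\hat\mu$,
$$\mathbb E\|\nabla\hat F(\theta_{\rm PO})\|^2=\mathbb E\Big\|\frac1N\sum_iG(Z_i,\hat\mu)\Big\|^2\le C/N.$$
Finally, $\|\hat\theta-\theta_{\rm PO}\|\le\|\nabla\hat F(\theta_{\rm PO})\|/\lambda$, and $\nabla\mathrm{PR}$ is $(1+\epsilon^2)H$-Lipschitz. The expected excess risk is thus $O(1/N)=O(d/n)$. ∎

**Proof of Theorem 4.2.** We use three classical facts from approximation theory:

- A function that is real analytic near a box is uniformly within $Ce^{-cK}$ of a polynomial of total degree $K$ on that box (Bernstein).
- Interpolation at $K+1$ Chebyshev nodes has operator norm at most $1+\frac2\pi\log(K+1)\le K+1$ in the supremum norm.
- A polynomial $p$ of degree $K$ on $[-1,1]$ satisfies $\|p'\|_\infty\le K^2\|p\|_\infty$ (Markov).

Choose $K=O(\log n)$ and a polynomial $P(z,\theta)$ of degree at most $K$ that is within $1/n$ of $\ell$ on $[-B,B]^m\times\Theta$. By Theorem 3.7, $Q(\theta)=\mathbb EP(z_\theta,\theta)$ is a polynomial of degree at most $K$. This extends to the boundary of $\Theta$ because sensitivity makes $Q$ continuous. Also $|Q-\mathrm{PR}|\le1/n$.

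By enlarging the constant in the theorem, we may assume $n\ge(K+1)^d$. Split the samples evenly among the $(K+1)^d$ tensor Chebyshev nodes. Let $\hat Q$ interpolate the average observed losses, and let $\hat\theta$ minimize $\hat Q$ over $\Theta$.

At each node, $\mathbb E(\hat Q-Q)^2\le C(K+1)^d/n$. We bound the largest squared error by the sum over nodes, and apply the last two facts coordinatewise. This shows that $G=\sup_\Theta\|\nabla(\hat Q-Q)\|$ satisfies $\mathbb EG^2\le CK^{4d+4}/n$.

By strong convexity, the excess risk $\Delta$ of $\hat\theta$ obeys
$$\Delta\le2/n+G\|\hat\theta-\theta_{\rm PO}\|\le2/n+G\sqrt{2\Delta/\lambda}.$$
Hence $\Delta\le4/n+2G^2/\lambda$. ∎

**Proof of Theorem 4.3.** We give the construction for $d=1$. In higher dimensions, apply it to $(\theta_1,z_1)$ and set the other data coordinates to zero.

*The maps.* Fix a smooth $F$ supported in $[-\frac12,\frac12]$ such that
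$$|F|,|F'|,|F''|\le\tfrac1{100},\qquad\int F=0,\qquad c_0:=\int(1+z^2)^{-3/2}F(z)\,dz>0.$$
Fix a smooth $\chi$ supported in $[-1,1]$ with $|\chi|,|\chi'|,|\chi''|\le1$ and $\chi'(0)>0$. Let $q$ be the uniform density on $[-1,1]$, let $h=n^{-1/4}$, and set
$$p^\pm_\theta(z)=q(z-\theta/4)\pm h^2\chi(\theta/h)F''(z).$$
On the support of the perturbation, $q(z-\theta/4)=\frac12$. The moments of $F''$ of orders $0,1,2$ vanish. So $p_\theta^\pm$ is a density with mean $\theta/4$ and variance $1/3$.

For a smooth test $g$,
$$\partial_\theta^2\int g\,p_\theta^\pm=\int g''(z)\Big[\tfrac1{16}q(z-\theta/4)\pm\chi''(\theta/h)F(z)\Big]dz\ge0,$$
so both maps are dominant. For $1$-Lipschitz $g$, integration by parts gives $|\partial_\theta\int g\,p^\pm_\theta|\le\frac14+\frac1{100}$. Both maps are therefore $\frac13$-sensitive, and (L) holds with $\gamma=\beta=1$.

*Separation.* The two risks are $\mathrm{PR}_\pm(\theta)=P(\theta)\pm c_0h^2\chi(\theta/h)$, where $P$ is even and $\frac9{16}\le P''\le\frac{10}{16}$. Since $c_0\le\frac1{100}$, we have $0\le\mathrm{PR}_\pm''\le1$. Also $\mathrm{PR}'_\pm(0)=\pm c_1h$, where $c_1=c_0\chi'(0)$. It follows that
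$$\mathrm{PR}_\pm(\mp c_1h)\le\mathrm{PR}_\pm(0)-c_1^2h^2/2,\qquad \mathrm{PR}_\pm(\theta)\ge\mathrm{PR}_\pm(0)\ \text{ when }\pm\theta\ge0 .$$
An output with $\pm\hat\theta\ge0$ thus has excess risk at least $c_1^2h^2/2$ under $p^\pm$.

*Indistinguishability.* For every $\theta$,
$$\mathrm{KL}(p_\theta^+\,\|\,p_\theta^-)\le\int\frac{(p_\theta^+-p_\theta^-)^2}{p_\theta^-}\le\frac{h^4}{100}.$$
By the chain rule, the two transcripts of any adaptive algorithm have divergence at most $nh^4/100=1/100$. By Pinsker's inequality, their total variation distance is below $0.1$. So for one of the two signs, the event $\pm\hat\theta\ge0$ has probability at least $1/4$ under $p^\pm$. The expected excess risk for that map is at least $c_1^2/(8\sqrt n)$. ∎
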